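\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A Sharp Threshold for Approximate Equilibria in\\
Discrete Shortest Path Interdiction Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we study how far \emph{decentralized shortest path interdiction}
(DSPI) games with discrete actions can be from having a pure equilibrium. Such
an equilibrium is known to exist when all adversaries share both their source
and their target, but not in general. We consider
\emph{$(\alpha,\beta)$-equilibria}, in which each interdictor spends at most
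$\beta$ times its budget and cannot gain more than a factor $\alpha$ by a
deviation within its original budget. Suppose that interdiction can lengthen
each adversary's shortest path by a factor of at most $R$. Allowing any number
of agents and agent-dependent costs, we prove that an
$(\alpha,\beta)$-equilibrium is guaranteed to exist if and only if
$R\le\alpha^{\lfloor\beta\rfloor+1}$. The counterexamples have an acyclic
network, a common target, and agents who can each afford a single arc. For any
fixed parameters beyond the threshold, it is NP-hard to distinguish games with
an exact equilibrium from games with no $(\alpha,\beta)$-equilibrium. Finally,
for two agents, $m$ arcs and $\alpha=1$, we show that
$\beta=O(\sqrt{m\log m})$ always suffices, and that with agent-dependent costs
$\beta=\Omega(\sqrt m)$ can be necessary.
\end{abstract}

\section{Introduction}

In shortest path interdiction, a defender spends a limited budget on lengthening
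arcs, after which an adversary travels along a shortest path between two nodes
\cite{israeli}. Sreekumaran, Hota, Liu, Uhan and Sundaram \cite{source,journal}
introduced \emph{decentralized shortest path interdiction} (DSPI) games, in which
several such defenders act on one network, each with its own budget, costs and
adversary. They proved that a pure strategy Nash equilibrium (PNE) always exists
under continuous interdiction. Under discrete interdiction, they proved existence
when all the adversaries have the same source and the same target
\cite[Proposition~2]{source}. They also gave a two-agent game with a common
target and no PNE \cite[Example~1]{source}.

A small counterexample does not tell us how serious the failure is. Agents may
ignore modest gains. Moreover, a supervising body that wants a stable plan may
offer extra funds to the agents who follow it. The example just mentioned is
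easily repaired in this way, since doubling the budgets lets each agent interdict
every arc that it could ever afford. More generally, interdictors never hurt one
another, so one might hope that a moderate tolerance and a moderate budget
overrun stabilize every game. This paper shows that they do not, and determines
how much of each is needed.

We measure the tolerance by a factor $\alpha$ and the overrun by a factor
$\beta$, and call the resulting notion an \emph{$(\alpha,\beta)$-equilibrium}.
The closest earlier results are the two from \cite{source} quoted above, which
concern $\alpha=\beta=1$. We are not aware of previous bounds for DSPI games under
either relaxation. Related work on interdiction includes models with one
interdictor and several source-target pairs \cite{croella}, and
pseudoapproximation algorithms that let a single interdictor exceed its budget
\cite{burch}. For general integer programming games, deciding whether an exact
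equilibrium exists is known to be intractable \cite{carvalho}.

Both relaxations have been effective in other settings. Approximate pure
equilibria have been studied in network design games \cite{anshelevich} and
weighted congestion games \cite{christodoulou}. Resource augmentation is a
standard tool in the analysis of selfish routing \cite{roughgarden}. Small
changes in capacities restore the existence of stable matchings with couples
\cite{nguyen}, and a constant-factor relaxation of the budget yields stable
committees for arbitrary monotone preferences \cite{jiang}. In the last of these
models, a deviating group gives up the whole existing solution. A deviating
interdictor, in contrast, continues to benefit from the arcs chosen by everyone
else.

Our contributions are the following. First, we find the exact condition under
which $(\alpha,\beta)$-equilibria are guaranteed. If interdiction can multiply
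each agent's payoff by at most $R$, the condition is
$R\le\alpha^{\lfloor\beta\rfloor+1}$. Sufficiency follows from a simple
cumulative best-response procedure, and the main point is that no method can do
better for any values of the parameters. In particular, without overruns the best
possible tolerance is exactly $\sqrt R$, and no constants $\alpha$ and $\beta$
work for all games. This holds on acyclic networks with a common target, so the
existence result of \cite{source} has no constant-factor extension to games in
which only one terminal is shared. The counterexamples use a number of agents
that grows with $\beta$. Second, for two agents and $m$ arcs, we show that the
worst-case overrun needed for $\alpha=1$ lies between $\Omega(\sqrt m)$ and
$O(\sqrt{m\log m})$. Third, we show that the existence threshold is also a
computational one. For any fixed parameters beyond it, it is NP-hard to tell a
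game with a PNE from a game with no $(\alpha,\beta)$-equilibrium. As in the
example of \cite{source}, all of our lower bounds use interdiction costs that
depend on the agent.

Section~2 sets out the model and the equilibrium concept. Section~3 contains the
threshold theorem and the analysis of two-agent games. In Section~4 we prove the
hardness result, and in Section~5 we discuss the questions that remain open.

\section{Discrete Shortest Path Interdiction Games}

\subsection{Formulation}

We use the discrete model of \cite{source}, writing strategies as sets of arcs.
A set $\mathcal F=\{1,\ldots,F\}$ of agents acts on a directed network $G=(V,A)$
with $m=|A|$ arcs. Arc $a$ has an initial length $d^0_a\ge0$ and an extension
$e_a\ge0$. Its length is $d^0_a+e_a$ if at least one agent interdicts it, and
$d^0_a$ otherwise.

Agent $f$ has a source $s^f$, a target $t^f$ reachable from $s^f$, a budget
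$b^f>0$ and arc costs $c^f_a>0$. For $S\subseteq A$, let
$c^f(S)=\sum_{a\in S}c^f_a$, and let $\theta^f(S)$ be the length of a shortest
$s^f$-$t^f$ path when exactly the arcs of $S$ are interdicted. The function
$\theta^f$ is monotone:
\begin{equation}\label{mono}
 \theta^f(S)\le\theta^f(S')\quad\text{whenever } S\subseteq S'.
\end{equation}
A \emph{profile} is a tuple $(S^1,\ldots,S^F)$ of arc sets. We write
$S=\bigcup_fS^f$ and $S^{-f}=\bigcup_{f'\ne f}S^{f'}$, and the payoff of agent
$f$ is $\theta^f(S)$. A set $Y$ is \emph{affordable} for $f$ if $c^f(Y)\le b^f$.
A \emph{best response} to $S^{-f}$ is an affordable set $Y$ that maximizes
$\theta^f(Y\cup S^{-f})$. In a \emph{single-arc game}, no agent can afford a set
of two or more arcs.

\subsection{Approximate Equilibria}

\begin{definition}\label{def:eq}
Let $\alpha,\beta\ge1$. A profile is an \emph{$(\alpha,\beta)$-equilibrium} if
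every agent $f$ satisfies $c^f(S^f)\le\beta b^f$ and
\begin{equation}\label{stable}
 \theta^f(Y\cup S^{-f})\le\alpha\,\theta^f(S)
 \quad\text{for every set $Y$ affordable for $f$.}
\end{equation}
\end{definition}

A $(1,1)$-equilibrium is a PNE, and the requirement becomes weaker as $\alpha$ or
$\beta$ increases. The extra funds are tied to the plan, so an agent who deviates
has only its own budget. (If deviations could use the extra funds too, we would
simply have another DSPI game with larger budgets.)

We say that a game has \emph{spread at most $R$}, where $R\ge1$, if
\begin{equation}\label{spread}
 \theta^f(A)\le R\,\theta^f(\emptyset)\quad\forall f\in\mathcal F.
\end{equation}
For instance, this holds if $d^0_a+e_a\le R\,d^0_a$ on every arc.

\section{Equilibrium Analysis}

\subsection{Existence of Approximate Equilibria}

We begin with a sufficient condition. It is obtained from the best-response
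dynamics of \cite{source} by letting agents keep the arcs that they chose
earlier.

\begin{proposition}\label{prop:upper}
If $R\le\alpha^{\lfloor\beta\rfloor+1}$, then every discrete DSPI game with
spread at most $R$ has an $(\alpha,\beta)$-equilibrium.
\end{proposition}

\begin{proof}
Let $k=\lfloor\beta\rfloor$, and start with $S^f=\emptyset$ for all $f$. While
some agent $f$ and some affordable set $Y$ violate \eqref{stable}, replace $S^f$
by $S^f\cup Y$. By \eqref{mono}, no payoff ever decreases, and the new payoff of
the updating agent exceeds $\alpha$ times its old payoff. An agent $f$ that
updated $k+1$ times would have a payoff strictly greater than
$\alpha^{k+1}\theta^f(\emptyset)\ge R\,\theta^f(\emptyset)\ge\theta^f(A)$, which
is impossible. The procedure therefore stops after at most $kF$ updates. At that
point \eqref{stable} holds, and $c^f(S^f)\le kb^f$ for every $f$.
\end{proof}

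\subsection{Nonexistence beyond the Threshold}

The procedure above looks wasteful. It pays for every response that an agent has
ever made, and it uses nothing about shortest paths except monotonicity. To show
that it is nevertheless optimal, we must force some agent to hold $k+1$ different
responses at once. The difficulty is that a planner can use the spare funds to
add arcs whose only purpose is to steer the responses of other agents. The
situation resembles a hat guessing game \cite{butler}: each agent names an arc
after seeing only the other agents' sets, and we need some agent to name an arc
missing from its own set.

In the following example, the network consists of $k^2+1$ corridors. Each corridor
has a \emph{warden}, who controls $k+1$ gates. The remaining agents, called
\emph{scouts}, respond to an unguarded gate by closing the corridor just before
it, and this makes the warden want that very gate. The scouts' budgets are too
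small to close every corridor.

\begin{example}\label{ex:main}
Fix $\alpha,\beta\ge1$ and a rational number $\rho>\alpha$. Choose a rational
$\varepsilon>0$ such that
\begin{equation}\label{eps}
 \alpha(1+\varepsilon)<\rho.
\end{equation}
Let $k=\lfloor\beta\rfloor$ and $N=k^2+1$, so that $N\ge k+1$. Let $\mathcal T$
be a family of nonempty subsets of $\{1,\ldots,N\}$ such that
\begin{equation}\label{cover}
 \text{every subset of size $k+1$ is contained in a member of $\mathcal T$.}
\end{equation}
For $j=k,k-1,\ldots,0$, in this order, define
\begin{equation}\label{scales}
 \sigma_j=1+\frac{L_{j+1}+\cdots+L_k}{\varepsilon},\qquad L_j=\sigma_j\rho^N,
\end{equation}
where the sum is empty for $j=k$. Both sequences decrease in $j$. Put $M=L_0$.

There is one warden for each $i\in\{1,\ldots,N\}$, with source $s_i$. There is
one scout $(j,T)$ for each $j\in\{1,\ldots,k\}$ and $T\in\mathcal T$, with source
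$s_{j,T}$. All the agents have the same target $t$, and all budgets equal $1$.

Corridor $i$ has nodes $p_{i,j}$ and $z_{i,j}$ for $0\le j\le k$, nodes $r_{i,j}$
for $1\le j\le k$, and nodes $q_{i,j,T}$ for $1\le j\le k$ and
$i\in T\in\mathcal T$. We identify $z_{i,k}$ with $t$ for every $i$. Otherwise
the corridors are disjoint. The arcs are listed in Table~\ref{tab:arcs}, where
the elements of $T$ are written as $i_0<i_1<\cdots<i_{|T|-1}$. Thus, to cross
\emph{stage} $j$ of corridor $i$, from $z_{i,j-1}$ to $z_{i,j}$, a path takes one
of the barriers and then either the gate or the bypass.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|c|c|l|}
\hline
Type & Arc & Initial length & Extension & Owner\\\hline
gate $(i,j)$, $0\le j\le k$ & $(p_{i,j},z_{i,j})$ & $0$ & $M$ & warden $i$\\
barrier & $(q_{i,j,T},r_{i,j})$ & $0$ & $M$ & scout $(j,T)$\\
bypass & $(r_{i,j},z_{i,j})$ & $L_j$ & $0$ & none\\
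connectors & $(z_{i,j-1},q_{i,j,T})$, $(r_{i,j},p_{i,j})$ & $0$ & $0$ & none\\
\hline
entry, $0\le j\le k$ & $(s_i,p_{i,j})$ & $\sigma_0\rho^{j}$ & $0$ & none\\
direct & $(s_i,t)$ & $\sigma_0\rho^{k+1}$ & $0$ & none\\
\hline
entry, $0\le\ell<|T|$ & $(s_{j,T},q_{i_\ell,j,T})$ & $\sigma_j\rho^{\ell}$ & $0$ & none\\
direct & $(s_{j,T},t)$ & $\sigma_j\rho^{|T|}$ & $0$ & none\\
\hline
\end{tabular}
\caption{Arcs of the network in Example~\ref{ex:main}.}
\label{tab:arcs}
\end{table}

An agent's cost is $1$ on the arcs that it owns and $k+1$ on all other arcs. This
is a single-arc game on an acyclic network. Every path from a source to $t$ is
either a direct arc, or an entry arc followed by a path within one corridor. An
agent's payoff is at least the length of its shortest entry arc and at most the
length of its direct arc. By \eqref{cover}, some $T$ has at least $k+1$ elements,
so the spread is at most
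\begin{equation}\label{exspread}
 \rho^{\,\max_{T\in\mathcal T}|T|}.
\end{equation}
\end{example}

\begin{lemma}\label{lem:main}
The game in Example~\ref{ex:main} has no $(\alpha,\beta)$-equilibrium.
\end{lemma}

\begin{proof}
Suppose that it has one. Since $\beta<k+1$, each agent interdicts at most $k$
arcs, all of which it owns. Call corridor $i$ \emph{closed at stage $j$} if all
of its barriers at that stage are interdicted. At most $k$ corridors are closed at
any one stage $j$. Indeed, by \eqref{cover}, any $k+1$ such corridors would lie in
some $T\in\mathcal T$, and scout $(j,T)$ would be interdicting $k+1$ arcs.

Let $g(i)$ be the last stage at which corridor $i$ is closed, with $g(i)=0$ if
there is none. If $j\ge g(i)$, then each stage after $j$ can be crossed using an
uninterdicted barrier and a bypass. Hence, by \eqref{scales},
\begin{equation}\label{tail}
 j\ge g(i)\quad\Longrightarrow\quad
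 \operatorname{dist}(z_{i,j},t)\le L_{j+1}+\cdots+L_k
 \le\varepsilon\sigma_j\le\varepsilon\sigma_0,
\end{equation}
where the distance is measured at the supposed equilibrium.

\smallskip
\emph{Step 1: for every $i$, gate $(i,g(i))$ is interdicted.}
Write $g=g(i)$ and assume otherwise. Consider the path that enters at $p_{i,g}$.
By \eqref{tail}, the payoff of warden $i$ is at most
$(1+\varepsilon)\sigma_0\rho^g$. Now let this warden interdict gate $(i,g)$ and
nothing else. A path entering at $p_{i,j}$ with $j<g$ must cross an interdicted
barrier at stage $g$. A path entering at $p_{i,g}$ must cross the interdicted
gate. In both cases the length is at least $M\ge\sigma_0\rho^{g+1}$. Every other
path from $s_i$ begins with an arc of length at least $\sigma_0\rho^{g+1}$. By
\eqref{eps}, this deviation violates \eqref{stable}.

\smallskip
\emph{Step 2: for every $i$ and every $j$ with $g(i)<j\le k$, gate $(i,j)$ is
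interdicted.}
Fix $j\in\{1,\ldots,k\}$. Call a corridor $i$ \emph{exposed} if $g(i)\le j$ and
gate $(i,j)$ is not interdicted. Assume that an exposed corridor exists, and let
$i$ be the one of smallest index. Step~1 gives $g(i)\ne j$, so corridor $i$ is
not closed at stage $j$. Hence there is a set $T\ni i$ in $\mathcal T$ for which
the barrier $(q_{i,j,T},r_{i,j})$ is not interdicted. Let $i=i_\ell$ in the
ordering of $T$. Consider the path through this barrier and gate $(i,j)$. By
\eqref{tail}, the payoff of scout $(j,T)$ is at most
$(1+\varepsilon)\sigma_j\rho^\ell$.

Let this scout interdict that barrier and nothing else. The deviation does not
affect any gate, or any barrier at another stage. There are three kinds of paths
from $s_{j,T}$ to $t$.
\begin{itemize}
\item The path enters a corridor $i'<i$. This corridor is not exposed, so either
it is closed at a stage after $j$, or gate $(i',j)$ is interdicted. In the first
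case the path has length at least $M$. In the second, it uses that gate or the
bypass at stage $j$, and has length at least $\min\{M,L_j\}$.
\item The path enters corridor $i$. It crosses the newly interdicted barrier and
has length at least $M$.
\item The path enters a corridor $i'>i$ or is the direct arc. Its first arc has
length at least $\sigma_j\rho^{\ell+1}$.
\end{itemize}
Since $M\ge L_j\ge\sigma_j\rho^{\ell+1}$, the scout's new payoff is at least
$\sigma_j\rho^{\ell+1}$. By \eqref{eps}, this violates \eqref{stable}. Therefore
no corridor is exposed, which proves Step~2.

\smallskip
There are $k$ stages, so at most $k^2<N$ corridors are closed at some stage.
Choose a corridor $i$ with $g(i)=0$. By Steps~1 and~2, all of its $k+1$ gates are
interdicted. Only warden $i$ can interdict these gates, and it interdicts at most
$k$ arcs. This is a contradiction.
\end{proof}

Combining the lemma with Proposition~\ref{prop:upper} gives our main result.

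\begin{theorem}\label{thm:threshold}
Let $\alpha,\beta,R\ge1$. Every discrete DSPI game with spread at most $R$, with
any number of agents and any costs, has an $(\alpha,\beta)$-equilibrium if and
only if
\[
 R\le\alpha^{\lfloor\beta\rfloor+1}.
\]
The same equivalence holds for the subclass of single-arc games on acyclic
networks with a common target.
\end{theorem}

\begin{proof}
Sufficiency is Proposition~\ref{prop:upper}. Let $k=\lfloor\beta\rfloor$ and
suppose that $R>\alpha^{k+1}$. In Example~\ref{ex:main}, choose a rational $\rho$
with $\alpha<\rho\le R^{1/(k+1)}$, and let $\mathcal T$ consist of all subsets of
size $k+1$. By \eqref{exspread}, the spread is at most $R$. By
Lemma~\ref{lem:main}, there is no $(\alpha,\beta)$-equilibrium.
\end{proof}

Reversing all the arcs and exchanging sources with targets gives the same result
for a common source. The zero lengths in Table~\ref{tab:arcs} are not essential.
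Nonexistence is witnessed by finitely many strict inequalities, so it persists
when the same small positive number is added to every initial length. The bound
\eqref{exspread} persists as well. The lengths and extensions can then be scaled
to integers.

The games used in Theorem~\ref{thm:threshold} have size exponential in $\beta$.
If we place no restriction on the spread, much smaller games suffice.

\begin{corollary}\label{cor:small}
For every integer $k\ge1$ and every $\alpha\ge1$, there is a single-arc game with
$k^2+k+1$ agents and a common target, on an acyclic network with at most $21k^3$
arcs, that has no $(\alpha,k)$-equilibrium.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:main} with $\beta=k$ and $\mathcal T=\{\{1,\ldots,N\}\}$.
There are $N$ wardens and $k$ scouts. Each corridor has $5k+1$ arcs, each
warden's source has $k+2$ arcs, and each scout's source has $N+1$ arcs. The total
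is $(k^2+1)(7k+3)+k\le21k^3$.
\end{proof}

Hence an overrun of $\Omega(m^{1/3})$ can be necessary however large the
tolerance is.

\subsection{Games with Two Agents}

We now turn to two agents and take $\alpha=1$. An overrun of $m$ is always
enough, because each agent can then interdict every arc that it can afford on its
own. We show that the correct order is $\sqrt m$, up to a factor of
$\sqrt{\log m}$. The lower bound comes from embedding a game of hide-and-seek in
a network.

\begin{example}\label{ex:two}
Let $k\ge1$ be an integer and let $n=k^2+1$. The network has nodes
$u_0,\ldots,u_n$ and $w_0,\ldots,w_n$. For each $i\in\{1,\ldots,n\}$ it has four
further nodes $p_i,p_i',q_i,q_i'$ and the following ten arcs:
\begin{gather*}
 a^1_i=(p_i,p_i'),\qquad a^2_i=(q_i,q_i'),\\
 (u_{i-1},u_i),\quad(u_{i-1},p_i),\quad(p_i',q_i),\quad(q_i',u_i),\\
 (w_i,p_i),\quad(w_i,q_i),\quad(p_i',w_{i-1}),\quad(q_i',w_{i-1}).
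\end{gather*}
The arcs $(u_{i-1},u_i)$ have initial length $1$, and the others have initial
length $0$. The arcs $a^1_i$ and $a^2_i$ have extension $1$, and the others have
extension $0$. Agent~1 has source $u_0$, target $u_n$ and budget $1$. Agent~2 has
source $w_n$, target $w_0$ and budget $k$. Agent $f$ has cost $1$ on the arcs
$a^f_i$ and cost $n$ on all other arcs.
\end{example}

\begin{lemma}\label{lem:two}
The game in Example~\ref{ex:two} has no $(1,k)$-equilibrium.
\end{lemma}

\begin{proof}
Consider a profile in which each agent spends at most $k$ times its budget. Then
$S^f=\{a^f_i:i\in I^f\}$ for index sets with $|I^1|\le k$ and $|I^2|\le k^2$. We
claim that
\begin{equation}\label{hide}
 \theta^1(S)=|I^1\cup I^2|,\qquad\theta^2(S)=|I^1\cap I^2|.
\end{equation}
Let $V_i$ consist of the nodes $u_{j-1},w_{j-1},p_j,p_j',q_j,q_j'$ for
$1\le j\le i$. The only arcs leaving $V_i$ are $(u_{i-1},u_i)$ and $(q_i',u_i)$.
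The only arcs entering $V_i$ are $(w_i,p_i)$ and $(w_i,q_i)$.

A $u_0$-$u_n$ path starts in $V_i$ and must leave it. Its first exit is either
along $(u_{i-1},u_i)$ or along the route $u_{i-1},p_i,p_i',q_i,q_i',u_i$. If
$i\in I^1\cup I^2$, each of these has length at least $1$. Otherwise the second
has length $0$. These arcs are distinct for different $i$, and the shorter
choices can be concatenated, which gives the first formula. A $w_n$-$w_0$ path
must enter $V_i$, and its next arc is then $a^1_i$ or $a^2_i$. Conversely, either
of these arcs can be used to go from $w_i$ to $w_{i-1}$ with no further length.
This gives the second formula.

Suppose that the profile is a $(1,k)$-equilibrium. Agent~2 can afford the index
set $I^1$, so \eqref{stable} and \eqref{hide} imply $I^1\subseteq I^2$. Then
$\theta^1(S)=|I^2|<n$. Agent~1 obtains $|I^2|+1$ by choosing a single index
outside $I^2$, which contradicts \eqref{stable}.
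\end{proof}

For the upper bound, we use a fixed point lemma that makes no assumption about
the response maps. Its proof combines a counting argument, of the kind used for
domination in tournaments \cite{erdos}, with the greedy algorithm for set cover.

\begin{lemma}\label{lem:fixed}
Let $\mathcal S_1$ and $\mathcal S_2$ be nonempty sets with at most $Q$ elements
each, and let $K=\lfloor\log_2Q\rfloor+1$. Let $\phi_1$ map subsets of
$\mathcal S_2$ to elements of $\mathcal S_1$, and let $\phi_2$ map subsets of
$\mathcal S_1$ to elements of $\mathcal S_2$. Then there are sets
$\mathcal X_1\subseteq\mathcal S_1$ and $\mathcal X_2\subseteq\mathcal S_2$, each
of size at most $K$, such that $\phi_1(\mathcal X_2)\in\mathcal X_1$ and
$\phi_2(\mathcal X_1)\in\mathcal X_2$.
\end{lemma}

\begin{proof}
For $y\in\mathcal S_2$, let $U_y$ be the union of all sets
$\mathcal X\subseteq\mathcal S_1$ with $|\mathcal X|\le K$ and
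$\phi_2(\mathcal X)=y$. Let $D\subseteq\mathcal S_1$ be nonempty. The entries of
any $K$-tuple of elements of $D$ lie in a common set $U_y$. Therefore
\[
 |D|^K\le\sum_{y\in\mathcal S_2}|D\cap U_y|^K.
\]
Since $Q<2^K$, some $U_y$ contains more than half of $D$. Start with
$D=\mathcal S_1$, and apply this repeatedly to the elements not yet covered. After
at most $K$ steps, we obtain a set $\mathcal X_2$ of size at most $K$ with
$\bigcup_{y\in\mathcal X_2}U_y=\mathcal S_1$. In particular,
$\phi_1(\mathcal X_2)\in U_y$ for some $y\in\mathcal X_2$. By the definition of
$U_y$, there is a set $\mathcal X_1$ of size at most $K$ that contains
$\phi_1(\mathcal X_2)$ and satisfies $\phi_2(\mathcal X_1)=y$.
\end{proof}

\begin{theorem}\label{thm:two}
Every two-agent discrete DSPI game with $m$ arcs has a $(1,\beta)$-equilibrium
for
\[
 \beta=2\sqrt{m\log_2(m+1)}+1.
\]
If it is a single-arc game, then $\beta=\log_2(m+1)+1$ suffices. On the other
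hand, for every integer $k\ge1$ there is a two-agent game with $10(k^2+1)$ arcs
that has no $(1,k)$-equilibrium.
\end{theorem}

\begin{proof}
The last statement is Lemma~\ref{lem:two}. For the first, put
$\lambda=\log_2(m+1)$ and $h=\lceil\sqrt{m/\lambda}\,\rceil$. Let
$C^f=\{a\in A:c^f_a\le b^f/h\}$ be the set of arcs that are cheap for agent $f$,
so that $c^f(C^f)\le mb^f/h$. Let $\mathcal S_f$ be the family of subsets of
$A\setminus C^f$ that are affordable for $f$. Each of them has at most $h-1$
arcs, and hence $|\mathcal S_f|\le Q:=(m+1)^{h-1}$.

For $\mathcal X\subseteq\mathcal S_f$, let $S^f(\mathcal X)$ be the union of
$C^f$ and the members of $\mathcal X$. Define $\phi_1(\mathcal X_2)$ by choosing
a best response of agent~1 to $S^2(\mathcal X_2)$ and removing the arcs of $C^1$
from it. Define $\phi_2$ symmetrically. Take $\mathcal X_1$ and $\mathcal X_2$
from Lemma~\ref{lem:fixed}. In the profile
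$(S^1(\mathcal X_1),S^2(\mathcal X_2))$, each agent's set contains a best
response to the other's. By \eqref{mono}, condition \eqref{stable} holds with
$\alpha=1$. Moreover,
\[
 \frac{c^f(S^f(\mathcal X_f))}{b^f}\le\frac mh+K\le\frac mh+(h-1)\lambda+1
 \le2\sqrt{m\lambda}+1.
\]
For a single-arc game, use the same argument with $C^f=\emptyset$ and $Q=m+1$.
\end{proof}

Corollary~\ref{cor:small} shows that the logarithmic bound for single-arc games
does not extend to an arbitrary number of agents. We also note that, for a fixed
number of agents, large overruns are needed only when the costs differ between
agents.

\begin{proposition}\label{prop:identical}
A discrete DSPI game with $F$ agents who have identical arc costs has a
$(1,2^{F-1})$-equilibrium.
\end{proposition}

\begin{proof}
Order the agents so that $b^1\ge\cdots\ge b^F$, and define
$B^f=b^f+\sum_{f'>f}B^{f'}$. Backward induction gives $B^f\le2^{F-f}b^f$. For
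$f=1,\ldots,F$ in turn, choose $S^f$ to maximize
$\theta^f(S^1\cup\cdots\cup S^f)$ among sets of cost at most $B^f$. If $Y$ is
affordable for $f$, then $Y\cup S^{f+1}\cup\cdots\cup S^F$ costs at most $B^f$,
and so it was a candidate for $S^f$. Thus
$\theta^f(Y\cup S^{-f})\le\theta^f(S^1\cup\cdots\cup S^f)\le\theta^f(S)$.
\end{proof}

\section{Deciding Whether an Equilibrium Exists}

Beyond the threshold, one might still hope to find an approximate equilibrium
efficiently whenever an exact one exists. In this section we show that this is
impossible unless $\mathrm P=\mathrm{NP}$. We attach to Example~\ref{ex:main} a
subnetwork that neutralizes it when a given formula is satisfiable. The strategy
of turning a nonexistence example into a hardness result is also used by
Christodoulou et al.\ \cite{christodoulou}. To withstand budget overruns, we adapt
the recursive gap construction of Kasperski and Zieli\'nski \cite{kasperski} for
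minmax network problems, and we include its proof. A \emph{cut} of a two-terminal
network is a set of arcs that meets every path from its source to its sink.

\begin{lemma}\label{lem:gap}
Fix an integer $h\ge1$. Given a 3-CNF formula $\Phi$, one can construct in
polynomial time an acyclic two-terminal network $H$, and a family $\Sigma$ of
sets of its arcs, with the following properties.
\begin{itemize}
\item[(i)] If $\Phi$ is satisfiable, some cut meets every member of $\Sigma$ in
at most one arc.
\item[(ii)] If $\Phi$ is unsatisfiable, every cut contains a member of $\Sigma$
of size $2^h$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $H_0$ be a single arc $a$, and let $\Sigma_0=\{\{a\}\}$. To form $H_{j+1}$,
take one copy of $H_j$ for each occurrence of a literal in $\Phi$. Join the copies
belonging to each clause in series, and join the resulting networks in parallel.
A member of $\Sigma_{j+1}$ is obtained by choosing two occurrences of
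complementary literals, choosing a member of $\Sigma_j$ in each of the two
corresponding copies, and taking their union. Set $H=H_h$ and $\Sigma=\Sigma_h$.
If $\Phi$ has $\nu$ literal occurrences, then $H$ has $\nu^h$ arcs and
$|\Sigma_{j+1}|\le\nu^2|\Sigma_j|^2$. The construction is therefore polynomial
for fixed $h$.

We prove both properties for $(H_j,\Sigma_j)$, with $2^j$ in place of $2^h$, by
induction. They are clear for $j=0$. Suppose that $\Phi$ has a satisfying
assignment. Select one true literal occurrence in each clause, and take the cut
given by (i) in each selected copy. The union is a cut of $H_{j+1}$. At most one
of two complementary occurrences is selected, so (i) holds.

Suppose instead that $\Phi$ is unsatisfiable. Any cut of $H_{j+1}$ contains, for
each clause, a cut of one of the copies belonging to that clause. Select such an
occurrence in each clause. Two of the selected literals must be complementary,
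since otherwise we could make all of them true. By induction, the cut contains a
member of $\Sigma_j$ of size $2^j$ in each of these two copies, which proves (ii).
\end{proof}

\begin{theorem}\label{thm:hard}
Fix $\alpha,\beta\ge1$ and $R>\alpha^{\lfloor\beta\rfloor+1}$. It is NP-hard to
distinguish discrete DSPI games that have a PNE from those that have no
$(\alpha,\beta)$-equilibrium. This holds for single-arc games with spread at most
$R$, an acyclic network and a common target, where the number of agents is part
of the input.
\end{theorem}

\begin{proof}
We reduce from 3-SAT. Let $k=\lfloor\beta\rfloor$, fix $h$ with $2^h>k$, and
construct $H$ and $\Sigma$ by Lemma~\ref{lem:gap}. Add all singletons to
$\Sigma$. This preserves (i) and (ii), and ensures that every arc lies in some
member of $\Sigma$. Create one new agent for each $Z\in\Sigma$. Replace each arc
$a$ of $H$ by a bundle of parallel arcs, one for each $Z\ni a$, owned by agent
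$Z$. These arcs have initial length $0$ and extension $M$, where $M$ is taken from
the fixed game in the proof of Theorem~\ref{thm:threshold}. (Parallel arcs can be
avoided by appending a connector to each of them.) Call the resulting network
$H'$.

Now modify that fixed game so that its corridors end at the source of $H'$, and
identify the sink of $H'$ with $t$. The direct arcs still end at $t$. Each new
agent has budget $1$ and a private source, whose only arc leads to $t$ and has
length $1$ and extension $0$. Its payoff is therefore constant. As before, every
agent has cost $1$ on the arcs that it owns and cost $k+1$ on the others. The
resulting game has all the structural properties stated in the theorem.

Suppose that $\Phi$ is satisfiable. Let the new agents interdict all the bundles
of the cut in (i), which takes at most one arc per agent, and let the other agents
interdict nothing. Every path through $H'$ then has length at least $M$. The
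payoff of each warden or scout equals the length of its direct arc, whatever that
agent does. Hence the profile is a PNE.

Suppose that $\Phi$ is unsatisfiable, and consider any profile in which each
agent spends at most $\beta$. If the fully interdicted bundles formed a cut of
$H$, then by (ii) some new agent would be interdicting $2^h>k$ arcs. Thus $H'$
has a source-to-sink path of length $0$, and no affordable deviation by a warden
or a scout changes this. The wardens and scouts therefore have the same payoffs,
before and after their deviations, as in Example~\ref{ex:main}. By
Lemma~\ref{lem:main}, one of them violates \eqref{stable}.
\end{proof}

\section{Conclusions and Future Work}

In this work, we determined how much tolerance and extra funding are needed to
guarantee a stable outcome in discrete DSPI games. For games with spread at most
$R$ and an unrestricted number of agents, the exact condition is
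$\alpha^{\lfloor\beta\rfloor+1}\ge R$. When it holds, a cumulative best-response
procedure succeeds after at most $\lfloor\beta\rfloor$ updates per agent. When it
fails, an approximate equilibrium need not exist, and deciding whether one does
is NP-hard, even with a common target. For two agents and $\alpha=1$, we located
the worst-case overrun between $\Omega(\sqrt m)$ and $O(\sqrt{m\log m})$.

Several questions remain. Our two-agent bounds differ by a factor of
$\sqrt{\log m}$, and we do not know the correct dependence on $m$ for three or
more agents. The number of agents in Example~\ref{ex:main} grows with $\beta$, so
constants $\alpha$ and $\beta$ might suffice for each fixed number of agents.
Finally, our lower bounds depend on each agent having its own set of affordable
arcs. For identical costs, it would be interesting to know whether the factor
$2^{F-1}$ in Proposition~\ref{prop:identical} can be replaced by an absolute
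constant.

\end{document}
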